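# Popular Matchings with Odd Denominators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a stable marriage instance with $m$ edges and strict, possibly incomplete, preference lists. A popular $1/k$-integral matching is a uniform lottery over $k$ matchings that, in expectation, loses an election to no matching. Linear optimization over these lotteries is known to be NP-hard for $k=1$ and polynomial for even $k$. We study odd $k$.

For nonnegative edge utilities we give a polynomial time $(1-\frac1{2k})$-approximation algorithm, and we show that for every fixed odd $k$ any better ratio is NP-hard to achieve. In fact, for every fixed odd $k$, it is NP-hard to distinguish instances where an *integral* popular matching contains two given edges from instances where no popular $1/k$-integral matching gives both edges value 1.

We also describe the denominators that occur in a nonempty face of the popular fractional matching polytope. They are the even numbers and the odd numbers from some threshold on, and this threshold is either infinite or at most $m+1$. We can decide in polynomial time whether there is a popular $1/k$-integral matching with given forced and forbidden edges when $k\ge m$. This problem is NP-complete for odd $k\ge m/7$.

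**Keywords and phrases** popular matchings, fractional matchings, polytopes, approximation algorithms

## 1 Introduction

Consider a bipartite graph $G=(A\cup B,E)$ with $m$ edges in which every vertex strictly ranks its neighbors and regards being unmatched as the worst outcome. For matchings $M$ and $N$, let $\Delta(M,N)$ be the number of vertices that are better off in $M$ minus the number that are better off in $N$. This function extends bilinearly to fractional matchings. A fractional matching $\vec x$ is *popular* if $\Delta(\vec x,N)\ge0$ for every matching $N$. The popular fractional matchings form a polytope $\mathcal P$, whose integral points are the popular matchings.

Kavitha [12] showed that a min-cost popular *half-integral* matching can be found in polynomial time. Her motivating application assigns students to projects that can be split into halves. What happens if projects are split into thirds, say because the year has three terms?

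▶ **Definition 1.** A *popular $1/k$-integral matching* is a point of $\mathcal P\cap\{0,\frac1k,\frac2k,\ldots,1\}^m$.

By König's edge-coloring theorem, these are exactly the popular averages of $k$ matchings. Huang and Kavitha [9] proved that all vertices of $\mathcal P$ are half-integral, so the algorithm of [12] solves the optimization problem for every even $k$. The case $k=1$ is NP-hard [6]. To our knowledge, odd $k\ge3$ has not been considered.

One might expect that a face of $\mathcal P$ containing a point with an odd denominator also contains an integral point. We will see that this is false: the smallest odd denominator in a face can be linear in $m$.

**Our results and techniques.** We show three results.

1. *An optimal approximation ratio.* For odd $k$ and nonnegative edge utilities, a max-utility popular $1/k$-integral matching can be approximated within $1-\frac1{2k}$ in polynomial time (Theorem 6). For every fixed odd $k$, no better ratio is possible unless P = NP (Corollary 11). Thus the answer for thirds is exactly $5/6$.

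2. *Hardness even when an integral solution is promised.* Fix an odd $k$. Given two edges, it is NP-hard to distinguish the case where a popular matching contains both from the case where no popular $1/k$-integral matching gives both value 1 (Theorem 10). Hence the min-cost problem with costs in $\{0,1\}$ cannot be approximated within any factor, even in comparison with the best integral popular matching.

3. *A threshold for odd denominators.* If a face of $\mathcal P$ has a point with some odd denominator, then it has a $1/k$-integral point for every odd $k\ge m$. For such $k$ we can find one, or report that none exists, in polynomial time (Theorem 7). The bound $m$ is tight up to a constant factor, both for existence and, unless P = NP, for tractability (Theorem 12).

We draw a popular fractional matching, together with its dual witness, as a system of intervals on the real line. Popularity becomes a mirror symmetry of these intervals, and $1/k$-integrality becomes a parity condition on their endpoints. The positive results come from rounding the endpoints. For the negative results we show that faces of $\mathcal P$ can express systems of order and parity constraints. We analyze these systems using the sensitivity of Boolean functions.

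**Background.** Popularity is due to Gärdenfors [8], who showed that the stable matchings of Gale and Shapley [7] are popular. Popular fractional matchings and their witnesses were introduced in [14].

The closest earlier results concern $k=1$. Cseh and Kavitha [4] split a popular matching into a part of a stable matching and a part of a *dominant* matching, i.e., a popular matching that defeats every larger matching. This gives a $1/2$-approximation for maximum utility [13, 6]. Faenza, Kavitha, Powers, and Zhang [6] proved that this ratio is optimal and that forcing two edges is NP-hard. Our first two results extend these theorems to every odd $k$. A different relaxation, which keeps integrality and weakens popularity, is studied in [5].

Several of our tools have antecedents. The intervals are a variant of the tables of Teo and Sethuraman [17], as adapted to popularity in [9]. Our parities generalize the zero and unit states of [6]. Enforcing order constraints through unused edges goes back to Irving and Leather [10]. Decoding Label Cover from functions that depend on few variables is a method from promise constraint satisfaction [2, 3].

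Section 2 introduces the interval representation. Section 3 gives the approximation algorithm, Section 4 studies the denominators in a face, and Section 5 proves the lower bounds.

## 2 Preliminaries

We call the vertices of $A$ men and those of $B$ women, and write $I(M)$ for the incidence vector of a matching $M$. Give every vertex $u$ a loop $(u,u)$, which it ranks last. Let $\tilde E$ be $E$ together with the loops, and let $\tilde E(u)$ consist of the members of $\tilde E$ at $u$. Extend every fractional matching to the loops so that each vertex has total weight 1.

For $e,e'\in\tilde E(u)$, let $\mathsf{vote}_u(e,e')$ be $1$, $0$, or $-1$ according as $u$ ranks $e$ above, equal to, or below $e'$. Put $\mathsf{vote}_u(e,\vec x)=\sum_{e'\in\tilde E(u)}x_{e'}\,\mathsf{vote}_u(e,e')$. For a fractional matching $\vec x$ and a vector $\vec\alpha\in\mathbb R^{A\cup B}$, define
$$\mathsf{slack}(e)=\sum_{u\in e}\big(\alpha_u-\mathsf{vote}_u(e,\vec x)\big)\qquad(e\in\tilde E),$$
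where the sum has one term if $e$ is a loop. Every fractional matching $\vec y$ satisfies
$$\sum_{e\in\tilde E}y_e\,\mathsf{slack}(e)=\sum_u\alpha_u-\Delta(\vec y,\vec x).\tag{1}$$

We use the following known results.

- We have $\vec x\in\mathcal P$ if and only if $\vec x$ has a *witness*, i.e., a vector $\vec\alpha$ with $\sum_u\alpha_u=0$ and $\mathsf{slack}(e)\ge0$ for all $e\in\tilde E$ [14, 12].
- All vertices of $\mathcal P$ are half-integral [9].
- A linear function can be optimized in polynomial time over stable matchings [11], over dominant matchings [4], and over popular half-integral matchings [12].

**Layouts.** Give each vertex $u$ a closed interval of length 2, called its *window*. Cut the window into consecutive closed intervals $J_u(e)=[l_u(e),r_u(e)]$, one for each $e\in\tilde E(u)$, in order of preference with the best edge on the left. Intervals may be single points. Their endpoints are the *breakpoints* of $u$.

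This system is a *layout* if every $e=(u,v)\in\tilde E$, including every loop, is of one of two kinds:

- *tight*: $J_v(e)=-J_u(e)$;
- *loose*: $J_u(e)$ and $J_v(e)$ are single points whose sum is positive.

▶ **Lemma 2.** *Layouts correspond bijectively to pairs $(\vec x,\vec\alpha)$ where $\vec x\in\mathcal P$ and $\vec\alpha$ is a witness of $\vec x$. The window of $u$ is $[\alpha_u-1,\alpha_u+1]$ and $J_u(e)$ has length $2x_e$.*

**Proof.** Build the intervals in this way from any fractional matching $\vec x$ and any $\vec\alpha$. The midpoint of $J_u(e)$ is $\alpha_u-\mathsf{vote}_u(e,\vec x)$, so $\mathsf{slack}(e)$ is the sum of the midpoints of the intervals of $e$. Hence we get a layout exactly when all slacks are nonnegative and $x_e\,\mathsf{slack}(e)=0$ for all $e$. By (1) with $\vec y=\vec x$, this says that $\vec\alpha$ is a witness. Every layout arises in this way, since the two intervals of an edge have the same length. ◀

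Every layout has the following properties.

- **(L1)** $l_u(e)+r_v(e)\ge0$ for each $e=(u,v)$, in either order of the endpoints.
- **(L2)** A loop of positive length occupies $[-c,c]$ for some $0<c\le1$.
- **(L3)** Every window lies in $[-2,2]$, and therefore contains 0.

The first two are immediate. For (L3), every loop has a nonnegative right end, so all breakpoints are at least $-2$. Intervals of positive length are tight, so they also lie at or below 2. These intervals cover the windows.

The next lemma is the complementary slackness behind the self-duality in [9].

▶ **Lemma 3.** *If $e\in\tilde E$ has positive length in some layout, then it is tight in every layout. Equivalently, if $e$ is loose in some layout, then it has length zero in every layout.*

**Proof.** Take layouts $(\vec x,\vec\alpha)$ and $(\vec x',\vec\alpha')$ with slacks $\mathsf{slack}$ and $\mathsf{slack}'$. By (1),
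$$\sum_e x'_e\,\mathsf{slack}(e)+\sum_e x_e\,\mathsf{slack}'(e)=-\Delta(\vec x',\vec x)-\Delta(\vec x,\vec x')=0.$$
All terms on the left are nonnegative, so all vanish. ◀

**An example.** Consider the path with men $u,u'$, women $v,v'$, and edges $(u,v),(u,v'),(u',v)$, where $u$ and $v$ rank each other first. For each $\lambda\in[0,1]$, the following is a layout with $x_{(u,v)}=1-\lambda$ and $x_{(u,v')}=x_{(u',v)}=\lambda$.

| vertex | edge $(u,v)$ | its outer edge | loop |
|---|---|---|---|
| $u$ or $v$ | $[\lambda-1,\,1-\lambda]$ | $[1-\lambda,\,1+\lambda]$ | $\{1+\lambda\}$ |
| $u'$ or $v'$ | | $[-1-\lambda,\,\lambda-1]$ | $[\lambda-1,\,1-\lambda]$ |

We will use this path in Section 5.

## 3 The approximation algorithm

Our algorithm is based on the following decomposition.

▶ **Theorem 4.** *Let $k$ be odd and let $\vec x$ be a popular $1/k$-integral matching. There are popular half-integral matchings $\vec y_1,\ldots,\vec y_{(k-1)/2}$, a subset $M_0$ of a stable matching, and a subset $M_1$ of a dominant matching such that, on $E$,*
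$$k\vec x=2\big(\vec y_1+\cdots+\vec y_{(k-1)/2}\big)+I(M_0)+I(M_1).$$

We first show how to obtain stable and dominant matchings from a layout.

▶ **Lemma 5.** *Fix a layout. Some stable matching contains all edges of $E$ whose intervals have $0$ in their interior. Some dominant matching contains all edges of $E$ whose intervals have $1$ or $-1$ in their interior.*

**Proof.** Let $\Lambda$ be $\{0\}$ or $\{-1,1\}$. Form a multigraph $G_\Lambda$ with one copy of each $(a,b)\in E$ for each $\sigma\in\Lambda$. This copy has *level* $\sigma$ at $a$ and level $-\sigma$ at $b$. A vertex prefers copies of higher level at its own end, and uses its original ranking within a level. Thus $G_{\{0\}}=G$. Every stable matching of $G_{\{-1,1\}}$ projects to a dominant matching of $G$; see [4], and [6, Section 3] for this formulation.

Let $H$ be the subgraph of those copies whose level at each endpoint lies in the interval of the edge at that endpoint. Let $S$ be a stable matching of $H$. We prove the following statement.

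($*$) *If $e\in E$ is incident to $u$, $\sigma\in\Lambda$, and $l_u(e)>\sigma$, then $u$ is matched in $S$ by a copy that it prefers to the copy of $e$ with level $\sigma$ at $u$.*

First, $u$ prefers every one of its copies in $H$ to that copy of $e$. Indeed, consider a copy in $H$ with level $\tau$ at $u$. We cannot have $\tau<\sigma$, since the window of $u$ would then contain both $-1$ and a point greater than 1. If $\tau=\sigma$, the underlying edge starts to the left of $e$, so it is ranked higher. If $\tau>\sigma$, the copy is preferred by definition.

It remains to show that $u$ is matched. There is some $\tau\in\Lambda$ that lies in the window of $u$, strictly to the left of its loop. If $\sigma$ is in the window, take $\tau=\sigma$. Otherwise $\sigma$ is to the left of the window, so $\sigma=-1$ by (L3) and the right end of the window exceeds 1. By (L2), the loop is then a single point at this right end, and we take $\tau=1$.

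Hence some $e'=(u,v)\in E$ has $l_u(e')\le\tau<r_u(e')$. This edge is tight, so $l_v(e')<-\tau\le r_v(e')$, and its copy with level $\tau$ at $u$ belongs to $H$. This copy is the top choice of $v$ in $H$. Indeed, the edges that $v$ prefers to $e'$ end strictly to the left of $-\tau$, and if $-\tau=-1$ then the window of $v$ does not contain 1. So this copy would block $S$ if $u$ were unmatched. This proves ($*$).

Now take a copy of $e=(u,v)$ outside $H$, say with level $\sigma\notin J_u(e)$ at $u$. Either $l_u(e)>\sigma$, or $r_u(e)<\sigma$ and then $l_v(e)>-\sigma$ by (L1). In both cases ($*$) shows that this copy does not block $S$. Thus $S$ is stable in $G_\Lambda$.

Finally, suppose $\sigma\in\Lambda$ is interior to $J_u(e)$. No other interval of $u$ contains $\sigma$, and no other element of $\Lambda$ lies in the window of $u$. The same holds for $-\sigma$ at the other endpoint. So this copy of $e$ is an isolated edge of $H$, and it belongs to $S$. ◀

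**Proof of Theorem 4.** As in [12, Lemma 3], the witnesses of $\vec x$ are the minimizers of $\sum_u\alpha_u$ subject to $\mathsf{slack}\ge0$. The constraint matrix is totally unimodular and the right-hand sides lie in $\frac1k\mathbb Z$. Hence some witness has all its entries in $\frac1k\mathbb Z$. Consider its layout.

The numbers $kz$, for the breakpoints $z$ of a single vertex, are integers of the same parity. Call the vertex *even* or *odd* accordingly. The endpoints of an edge of positive length have the same parity.

For $1\le i\le(k-1)/2$, define $\varphi_i$ on $[0,1]$ to be 0 below $2i/k$ and 1 from $2i/k$ on. Extend it to $\mathbb R$ by the rules
$$\varphi(-z)=-\varphi(z),\qquad\varphi(z+2)=\varphi(z)+2.\tag{2}$$
The resulting function is nondecreasing. Applying it to all breakpoints keeps the window lengths, keeps tight edges tight, and leaves each loose edge loose or tight. So we get a layout with integer breakpoints, and hence a popular half-integral matching $\vec y_i$.

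Let $\psi(z)=kz-2\sum_i\varphi_i(z)$. This function also satisfies (2), and $\psi(j/k)=j\bmod2$ for $j=0,\ldots,k$. Therefore $\psi(z)$ is the even integer nearest to $z$ when $kz$ is even, and the odd integer nearest to $z$ when $kz$ is odd. There are no ties, because $k$ is odd. For an edge $e$ at $u$ we have
$$kx_e-2\sum_i(\vec y_i)_e=\frac{\psi(r_u(e))-\psi(l_u(e))}2.$$

By (L3), if $u$ is odd, the right side is 1 when $0$ is interior to $J_u(e)$ and is 0 otherwise. If $u$ is even, it is 1 when $1$ or $-1$ is interior to $J_u(e)$ and is 0 otherwise. Let $M_0$ and $M_1$ be the edges of $E$ that get value 1 in these two cases. Lemma 5 completes the proof. ◀

▶ **Theorem 6.** *Given $G$, utilities $\omega:E\to\mathbb Q_{\ge0}$, and an odd $k$, we can compute in polynomial time a popular $1/k$-integral matching whose utility is at least $1-\frac1{2k}$ times the maximum utility $\mathsf{opt}$ of such a matching.*

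**Proof.** Compute a max-utility popular half-integral matching $\vec y$. Let $N$ be the better of a max-utility stable matching and a max-utility dominant matching. Return
$$\vec x=\frac{(k-1)\vec y+I(N)}k.$$
This point is popular by convexity, and it is $1/k$-integral because $k-1$ is even.

Half-integrality of $\mathcal P$ gives $\mathsf{opt}\le\omega(\vec y)$. Since $\omega\ge0$, Theorem 4 gives $k\cdot\mathsf{opt}\le(k-1)\omega(\vec y)+2\omega(N)$. Hence
$$2k\,\omega(\vec x)=(k-1)\omega(\vec y)+\big[(k-1)\omega(\vec y)+2\omega(N)\big]\ge(2k-1)\,\mathsf{opt}.\qquad◀$$

## 4 The denominators in a face

For a nonempty face $F$ of $\mathcal P$, let $\kappa(F)$ be the least odd $k$ such that $F$ has a $1/k$-integral point. If there is none, let $\kappa(F)=\infty$. In algorithms, $F$ is given as the set of optima of a linear function. This covers forced and forbidden edges, i.e., constraints $x_e=1$ and $x_e=0$.

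▶ **Theorem 7.** *A nonempty face $F$ of $\mathcal P$ has a $1/k$-integral point if and only if $k$ is even or $k\ge\kappa(F)$. If $\kappa(F)$ is finite, then $F$ has such a point for every odd $k\ge m$. Given $F$ and $k\ge m$, we can find such a point or report that none exists in polynomial time.*

**Proof.** A vertex $\vec y$ of $F$ is half-integral, which settles even $k$. If $\vec x\in F$ is $1/k$-integral, then $(k\vec x+2\vec y)/(k+2)\in F$ is $1/(k+2)$-integral. This proves the first statement.

The layouts $(\vec x,\vec\alpha)$ with $\vec x\in F$ form a face $\hat F$ of the polytope of all layouts. So $\hat F$ is obtained by turning some of the inequalities $x_e\ge0$ and $\mathsf{slack}(e)\ge0$ into equations. Each breakpoint is an affine function on $\hat F$.

Choose a layout $L^*$ in the relative interior of $\hat F$ in which every breakpoint with an integer value is constant on $\hat F$. By (L3), this only requires avoiding five hyperplanes for each nonconstant breakpoint. So $L^*$ can be found in polynomial time by linear programming and a small perturbation.

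Let $T\subseteq E$ be the set of edges that are tight in $L^*$. These are tight throughout $\hat F$. Call a component of $(A\cup B,T)$ *conflicted* if its breakpoints in $L^*$ include both an even integer and an odd integer.

*Case 1: some component is conflicted.* Take any layout in $\hat F$ whose matching is $1/k$-integral. The breakpoints of one vertex are congruent modulo $2/k$, and crossing an edge of $T$ negates their residue. The two integer breakpoints have the same values as in $L^*$. So an odd integer is congruent to an even integer modulo $2/k$, which forces $k$ to be even. Thus $\kappa(F)=\infty$.

*Case 2: no component is conflicted.* Let $k\ge m$ be odd. Give each component a type $\varepsilon\in\{0,1\}$ such that all its integer breakpoints have parity $\varepsilon$. Let $\|z\|$ be the distance from $z$ to the nearest even integer. Let $\tau_1<\cdots<\tau_h$ be the values in $(0,1)$ that $\|z\|$ takes on the breakpoints of $L^*$.

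We claim that each $\tau_j$ equals $\|r_a(e)\|$ for some $e=(a,b)\in E$, so that $h\le m$. The two ends of a window give the same value of $\|\cdot\|$. So $\tau_j$ is attained at the right end of a positive-length interval of a man, or at the left end of a positive-length interval of a woman. If this interval belongs to an edge $e=(a,b)\in E$, we are done, since $l_b(e)=-r_a(e)$. Otherwise it is a loop $[-\tau_j,\tau_j]$. Then the edges of $E$ at this vertex cover $[\tau_j-2,-\tau_j]$. This interval has positive length and both its ends give the value $\tau_j$, so we can use an edge of $E$ instead of the loop. The claim follows.

For $\varepsilon\in\{0,1\}$, put $\varphi_\varepsilon(\varepsilon)=\varepsilon$. Let $\varphi_\varepsilon(\tau_j)$ be whichever of $\frac{j-1}k$ and $\frac jk$ has a numerator of parity $\varepsilon$. Extend these functions by (2). Then $\varphi_\varepsilon$ is defined on all breakpoints of components of type $\varepsilon$, and $k\varphi_\varepsilon(z)$ is always an integer of parity $\varepsilon$. Moreover, wherever the functions are defined,
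$$z<z'\quad\Longrightarrow\quad\varphi_\varepsilon(z)\le\varphi_{\varepsilon'}(z')\quad\text{for all }\varepsilon,\varepsilon'.\tag{3}$$
On $[0,1]$ this follows from the definition and $h\le k$. It extends to $\mathbb R$ by (2), since both functions map each interval between consecutive integers into itself.

Apply $\varphi_\varepsilon$ to the breakpoints in each component of type $\varepsilon$. Single points remain single points. Tight edges remain tight, as both their endpoints use the same function. A loose edge sits at points $z,z'$ with $-z'<z$, and by (2) and (3) their images have nonnegative sum.

So we obtain a layout that satisfies all the equations defining $\hat F$. All its interval lengths are multiples of $2/k$, so its matching is a $1/k$-integral point of $F$. ◀

## 5 Lower bounds

A *parity system* $\Sigma$ consists of an acyclic digraph $(X,D)$, a partition of $X$ into *classes* of size at least two, and two distinct special nodes $p,q$. A *labeling* is a map $Z:X\to\mathbb Z$ that has constant parity on each class and satisfies $Z(i)\le Z(j)$ for every arc $i\to j$. A *$k$-solution* is a labeling with $Z(p)=0$ and $Z(q)=k$.

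**The graph $G_\Sigma$.** Order each class cyclically, and let $i^+$ and $i^-$ be the successor and predecessor of $i$. For each node $i$, create men $a_i,a'_i$ and women $b_i,b'_i$. Their preference lists are given below. The symbol $\star$ marks the place of further edges, called *links*, which are ranked there in any order.

| vertex | preference list | intervals of the non-link edges |
|---|---|---|
| $a_i$ | $b_i>\star>b'_i>b'_{i^+}$ | $[s,t_i],\ [t_i,w],\ [w,s+2]$ |
| $a'_i$ | $b'_i>b_i$ | $[s,t_i],\ [t_i,s+2]$ |
| $b_i$ | $a'_i>\star>a_i$ | $[-s-2,-t_i],\ [-t_i,-s]$ |
| $b'_i$ | $a_{i^-}>a_i>a'_i$ | $[-s-2,-w],\ [-w,-t_i],\ [-t_i,-s]$ |

The last column will be used to build layouts. Each class has its own parameters $s$ and $w$.

For every arc $i\to j$, add the link $(a_j,b_i)$. Add two copies of the path from Section 2, indexed by $p$ and $q$. Attach them by the four links $(a_p,v_p)$, $(u_p,b_p)$, $(a_q,v_q)$, $(u_q,b_q)$, with the rankings
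$$u_p:\ v_p>b_p>v'_p,\qquad v_p:\ u_p>a_p>u'_p,$$
$$u_q:\ v_q>v'_q>b_q,\qquad v_q:\ a_q>u_q>u'_q.$$
The resulting graph $G_\Sigma$ has $5|X|+|D|+10$ edges. We name four of them:
$$e=(u_p,v'_p),\qquad\bar e=(u_p,v_p),\qquad f=(u_q,v_q),\qquad\bar f=(u_q,v'_q).$$

▶ **Lemma 8.** *Every popular fractional matching of $G_\Sigma$ satisfies*
$$x_e+x_{\bar e}=x_f+x_{\bar f}=x_{(a_i,b_i)}+x_{(a'_i,b_i)}=1\qquad(i\in X).$$
*Moreover, the following hold for every odd $k$.*

1. *If $\Sigma$ has a $k$-solution $Z$ with values in $[-1,2k]$, then $G_\Sigma$ has a popular $1/k$-integral matching $\vec x$ with $x_e=x_f=1$.*
2. *If $G_\Sigma$ has a popular $1/k$-integral matching $\vec x$ with $x_e=x_f=1$, then $\Sigma$ has a $k$-solution $Z$ with values in $[-2k,2k]$.*

*In both parts we can ensure that any two nodes $i,j$ in the same class satisfy*
$$Z(i)-Z(j)=2k\big(x_{(a_i,b_i)}-x_{(a_j,b_j)}\big).\tag{4}$$

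**Proof.** Use the intervals in the table, with $-2\le s\le0$ and $s\le t_i\le w\le s+2$. On the two paths use the layout from Section 2, with parameters $\lambda_p$ and $\lambda_q$. Give length zero to the links and to the loops at $a_i,a'_i,b_i,b'_i$.

All non-link edges of $E$ are then tight, and every loop is tight or loose. The links sit at $t_i$ in the window of $a_i$ and at $-t_i$ in that of $b_i$. So we have a layout exactly when
$$t_i\le t_j\ \text{ for all arcs }i\to j,\qquad|t_p|\le1-\lambda_p,\qquad|t_q-1|\le\lambda_q.\tag{5}$$

First take $s=-1$ and $w=\frac34$ in every class, $\lambda_p=\frac14$, and $\lambda_q=\frac34$. Choose the $t_i\in(\frac14,\frac12)$ strictly increasing along a topological order. In this layout, all non-link edges of $E$ have positive length, and so do the loops at $u'_p,v'_p,u'_q,v'_q$. All links and all other loops are loose. By Lemma 3, *in every layout the former are tight and the latter have length zero*. The first assertion follows.

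For part 1, set $t_i=Z(i)/k$, $\lambda_p=1$, and $\lambda_q=0$. Take $s=0$ in classes where $Z$ is even and $s=-1/k$ in classes where $Z$ is odd, and let $w=s+2$. The range of $Z$ ensures $s\le t_i\le s+2$, and (5) holds. All lengths are multiples of $2/k$. We have $x_e=x_f=1$, and (4) holds.

For part 2, take any layout of $\vec x$. Each of the tight edges $(a_i,b_i)$, $(a'_i,b_i)$, $(a'_i,b'_i)$, $(a_{i^-},b'_i)$ is ranked first at one endpoint. At the other endpoint it is followed only by a loop of length zero. So the windows of its two endpoints are mirror images. These edges connect all the vertices created for a class, hence all men of that class have a common window $[s,s+2]$.

Let $t_i=s+2x_{(a_i,b_i)}$. The links at $a_i$ sit at $t_i$ and, since $(a_i,b_i)$ is tight, those at $b_i$ sit at $-t_i$. By (L1), $t_i\le t_j$ for every arc $i\to j$.

Since $x_e=1$, the loop at $v'_p$ has length zero. As it is tight, it sits at 0. So $e$ occupies $[-2,0]$ at $v'_p$ and $[0,2]$ at $u_p$. The tight edge $\bar e$ therefore sits at 0 at both $u_p$ and $v_p$, and so do the links that follow it. By (L1), these two links give $t_p\le0$ and $t_p\ge0$.

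Since $x_f=1$, the loop at $v'_q$ occupies $[-1,1]$. The tight edge $\bar f$ thus sits at $-1$ at $v'_q$ and at 1 at $u_q$. So $f$ occupies $[-1,1]$ at both its endpoints. The link at $u_q$ sits at 1 and the link at $v_q$ sits at $-1$. They give $t_q\le1$ and $t_q\ge1$.

Let $Z(i)=\lfloor kt_i\rfloor$. Within a class, $kt_i-kt_j$ equals the right side of (4), which is an even integer. So $Z$ satisfies (4) and is a $k$-solution. Its values lie in $[-2k,2k]$ by (L3). ◀

We next show that parity systems are hard to solve even if the permitted range is enlarged by any constant.

▶ **Lemma 9.** *For every fixed integer $R\ge4$, it is NP-hard to distinguish between the following two kinds of parity systems.*

- *Yes: there is a 1-solution with values in $\{-1,0,1,2\}$.*
- *No: there is no labeling $Z$ with $Z(p)\not\equiv Z(q)\pmod2$ and $\max Z-\min Z\le R$.*

**Proof.** We use two published results. The first is the hardness of Label Cover [1, 15]. An instance is a bipartite graph with sides $U,V$ and a map $\pi_{uv}:[L]\to[L]$ for each edge $(u,v)$. An assignment $\sigma:U\cup V\to[L]$ satisfies this edge if $\pi_{uv}(\sigma(u))=\sigma(v)$. For every $\delta>0$ there is a constant $L$ for which it is NP-hard to distinguish fully satisfiable instances from those where no assignment satisfies more than a $\delta$ fraction of the edges.

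The second is Simon's theorem [16]. Suppose that at every input of a Boolean function, at most $R$ single-coordinate flips change its value. Then the function depends on at most $K=R\cdot4^R$ coordinates.

Take $\delta<1/K$. The nodes of our system are the pairs $(v,\xi)$ with $v\in U\cup V$ and $\xi\in\{-1,0,1,2\}^L$. There is an arc $(v,\xi)\to(v,\xi')$ whenever $\xi'$ is obtained by increasing one coordinate of $\xi$ by 1. The classes are those of the equivalence relation generated by the following rules:

- $(v,\xi)\sim(v,\xi')$ if $\xi\equiv\xi'\pmod2$;
- $(v,\xi)\sim(u,\xi\circ\pi_{uv})$ for every edge $(u,v)$ with $u\in U$ and $v\in V$;
- $(v,\vec0)\sim(v',\vec0)$ and $(v,\vec1)\sim(v',\vec1)$ for all $v,v'$.

Let $p=(v_0,\vec0)$ and $q=(v_0,\vec1)$ for an arbitrary vertex $v_0$. This is a parity system of polynomial size. If $\sigma$ satisfies all edges, then $Z(v,\xi)=\xi_{\sigma(v)}$ is a 1-solution with values in $\{-1,0,1,2\}$.

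Conversely, let $Z$ be a labeling with $Z(p)\not\equiv Z(q)$ and $\max Z-\min Z\le R$. By the first rule, there are functions $g_v:\{0,1\}^L\to\{0,1\}$ with $g_v(\xi\bmod2)=Z(v,\xi)\bmod2$. By the third rule, none of them is constant.

Suppose that flipping any one of $d$ coordinates changes $g_v$ at the input $\eta$. Start at the vector $\xi\in\{-1,0\}^L$ congruent to $\eta$. Go through these $d$ coordinates in turn, increasing each one twice. After each pair of steps the vector is again congruent to $\eta$. So each of the $2d$ steps follows an arc and changes the parity of $Z$, which means that it strictly increases $Z$. Hence $2d\le R$. By Simon's theorem, the set $C_v$ of coordinates on which $g_v$ depends satisfies $1\le|C_v|\le K$.

By the second rule, $g_v(\eta)=g_u(\eta\circ\pi_{uv})$ for every edge $(u,v)$. So $C_v\subseteq\pi_{uv}(C_u)$. Choose each $\sigma(v)$ independently and uniformly from $C_v$. Every edge is then satisfied with probability at least $1/K>\delta$. So some assignment satisfies more than a $\delta$ fraction of the edges. ◀

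▶ **Theorem 10.** *Fix an odd $k$. Given $G$ and two edges $e,f$, it is NP-hard to distinguish between the following cases.*

- *Some popular matching contains both $e$ and $f$.*
- *No popular $1/k$-integral matching has $x_e=x_f=1$.*

**Proof.** Take $\Sigma$ from Lemma 9 with $R=4k$, and build $G_\Sigma$. For a yes-instance, part 1 of Lemma 8 with denominator 1 gives the popular matching. For a no-instance, part 2 rules out a popular $1/k$-integral matching with $x_e=x_f=1$. ◀

▶ **Corollary 11.** *Fix an odd $k$. It is NP-hard to approximate a max-utility popular $1/k$-integral matching within any ratio greater than $1-\frac1{2k}$, even with utilities in $\{0,1\}$. With costs in $\{0,1\}$, it is NP-hard to find a popular $1/k$-integral matching whose cost is within any factor of the cost of a min-cost popular integral matching.*

**Proof.** Use the instances of Theorem 10. Give utility 1 to $e$ and $f$, and 0 to all other edges. The optimum is 2 in the first case and at most $2-\frac1k$ in the second.

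Next give cost 1 to $\bar e$ and $\bar f$, and 0 to all other edges. In the first case some popular matching has cost 0. In the second, by Lemma 8, every popular $1/k$-integral matching has positive cost. ◀

Finally, we let $k$ be part of the input and show the limits of Theorem 7.

▶ **Theorem 12.**

1. *For every odd $k\ge3$ there is an instance with $m=6k+15$ edges and a face $F$ with $\kappa(F)=k$.*
2. *Given $G$, edges $e,f$, and an odd $k\ge m/7$, it is NP-complete to decide whether some popular $1/k$-integral matching has $x_e=x_f=1$.*
3. *Computing a max-utility popular $1/k$-integral matching is NP-hard even when restricted to odd $k\ge m$.*

**Proof.** For part 1, let $\Sigma$ be the path $d_0\to d_1\to\cdots\to d_k$ with special nodes $d_0,d_k$. Its two classes consist of the nodes of even index and the nodes of odd index. The map $Z(d_j)=j$ is a $k$-solution. In a $k'$-solution with $k'$ odd, the parity changes along every arc, so $k'\ge k$. By Lemma 8, the face given by $x_e=x_f=1$ has $\kappa=k$.

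For part 2, membership in NP follows by guessing $\vec x$ and solving for a witness. For hardness, take a system $(X,D)$ from Lemma 9 with $R=4$. Let $k$ be the least odd number that is at least $7|X|+|D|+15$. Add the path $d_0\to\cdots\to d_k$, placing its even nodes in the class of $p$ and its odd nodes in the class of $q$. Add arcs $d_1\to i\to d_4$ for all $i\in X$, and make $d_0,d_k$ the special nodes. The graph built from this system has $m=6k+7|X|+|D|+15\le7k$ edges.

Any $k$-solution has $Z(d_j)=j$ for all $j$. So it restricts to a labeling of $X$ with values in $[1,4]$ and $Z(p)\not\equiv Z(q)$. This is impossible in a no-instance. In a yes-instance, adding 2 to the given 1-solution and setting $Z(d_j)=j$ gives a $k$-solution with values in $[0,k]$. Lemma 8 completes the reduction.

For part 3, start again from Lemma 9 with $R=4$. Add nodes $d_0,d_1$ to the class of $p$ and a node $d_2$ to the class of $q$. Add arcs $d_0\to i\to d_1$ for all $i\in X$, and make $d_0,d_2$ the special nodes. Build the graph and let $k$ be the least odd number that is at least $m$. Give utility $3k$ to $e$ and $f$, utility 1 to $(a_{d_0},b_{d_0})$ and $(a'_{d_1},b_{d_1})$, and utility 0 to all other edges.

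A popular $1/k$-integral matching with $x_e+x_f<2$ has utility at most $6k-1$. If $x_e=x_f=1$, then Lemma 8 and (4) show that the utility is
$$6k+1-\frac{Z(d_1)}{2k},$$
where $Z$ is the corresponding $k$-solution. In a yes-instance we can achieve $Z(d_1)=4$ by adding 2 to the given 1-solution. In a no-instance every $k$-solution has $Z(d_1)>4$, since its values on $X$ lie in $[0,Z(d_1)]$. So the maximum utility distinguishes the two cases. ◀

**Conclusions.** For nonnegative utilities and fixed $k$, the best approximation ratio achievable in polynomial time for popular $1/k$-integral matchings is 1 when $k$ is even and, unless P = NP, exactly $1-\frac1{2k}$ when $k$ is odd. Whether a face $F$ of $\mathcal P$ has a point with some odd denominator can be decided in polynomial time. However, it is NP-hard to distinguish $\kappa(F)=1$ from $\kappa(F)>k$ for any fixed $k$. We leave open whether this remains hard when $k=m^{\delta}$ for some $\delta>0$.
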